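# Polynomial-Size Linear Models for Logspace-Computable Concave Functions of a Weighted Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk terms and economies of scale lead to objective functions $f(x)=g(w^\top x)$, where $g$ is concave, $w$ consists of $n$ positive integers, and $x$ is binary. Such functions are submodular. The standard extended formulation for the convex hull of their epigraph needs new variables for every linear piece of $g$, so its size is only pseudopolynomial. We show that an exact formulation of polynomial size exists whenever $g$ takes integer values of polynomial length whose bits have polynomial-size branching programs. This includes integer-valued functions computable in logarithmic space and, after scaling, all concave piecewise polynomials with rational coefficients. For any concave integer-valued $g$ with $K$ linear pieces, we reduce the number of variables and constraints to $\sqrt K$ times a polynomial in $n$ and the bit lengths, and we prove that this exponent is optimal. We apply the results to risk-averse capital budgeting and to concave costs in range assignment.

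## 1 Introduction

A function $f\colon 2^S\to\mathbb R$ on a finite set $S$ is *submodular* if
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad\text{for all }A,B\subseteq S.$$
Baumann, Berckey and Buchheim [4] minimize such functions over combinatorial sets by means of the polyhedron
$$P_f=\operatorname{conv}\{(x,y)\in\{0,1\}^S\times\mathbb R\mid y\ge f(x)\}.$$
They handle $P_f$ by separation or by Lagrangean decomposition, since linearizations are available only case by case. For range assignment there is one. For risk-averse capital budgeting [2] they remark that none is known. They derive the submodularity of the latter objective from a composition rule: a nondecreasing concave function of a nondecreasing submodular function is submodular [4, Theorem 6].

We ask whether this rule also produces *compact linear models*. The basic case is $f(x)=g(w^\top x)$ with weights encoded in binary. Two approaches to it are known.

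(a) One can write $g$ as an affine function plus a conic combination of functions $\min(t,u)$ and model each term separately [16]. For $K$ pieces this has size $O(nK)$, and $K$ can be exponential in the length of $w$. One therefore approximates $g$ by fewer pieces [12, 17]. Even for a parabola, error $\varepsilon$ then requires of the order of $\varepsilon^{-1/2}$ pieces.

(b) One can exploit a special form of $f$. Compact formulations are known for equal weights [9], for quadratic $g$, and for exponential $g$ [1]. For the square root, polyhedral approximations of the second-order cone have size logarithmic in $1/\varepsilon$ [6, 18]. However, they approximate the conic relaxation, which is weaker than $P_f$.

For general submodular functions, fast evaluation does not suffice. Pelleriti and Pokutta [13] construct matroids with polynomial-time oracles and no compact formulations. Efficient optimization over a rational polytope does yield a representation as a Minkowski *difference* of two compactly described polytopes [19], but this is not a linear model.

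We show that for concave functions of a weighted sum, evaluation in small space suffices. If $g$ has $b$-bit integer values and each bit has a branching program of size $\sigma$, then $P_f$ has an exact linear model of size polynomial in $n$, $b$, $\sigma$ and the length of $w$ (Theorem 3). No smoothness or algebraic structure of $g$ is needed. Without any assumption on branching programs, the dependence on $K$ in (a) drops to $\sqrt K$ (Theorem 4), which is optimal (Theorem 5). The polynomials have large degree, so we make no claim of practical efficiency.

Several ingredients are borrowed. We use local distributions in the style of Sherali and Adams [15] and the usual way of gluing them along a junction tree [20]. Linear programs that simulate a computation on binary inputs appear in [3]. Hrubeš [10] used small formulas to obtain linear certificates that two inputs differ, which is the idea behind Lemma 6(a). The lower bound adapts the counting argument of Rothvoß [14]; see also [8]. The new step concerns fractional points, where a simulation gives wrong values. We show that at every scale of the weights, these errors are covered by the slack of the inequalities describing $P_f$.

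Section 2 fixes notation. Section 3 reduces the problem to the evaluation of $g$, which is treated in Section 4. Applications follow in Section 5 and the lower bound in Section 6.

## 2 The Problem

Let $S=\{1,\dots,n\}$. We identify subsets with their incidence vectors. For an order $\pi$ of $S$ with initial segments $S_k$, let
$$z^\pi(x)=f(\emptyset)+\sum_{k=1}^n\big(f(S_k)-f(S_{k-1})\big)x_{\pi(k)}.$$
The Lovász extension of $f$ to $[0,1]^S$ is
$$\hat f(x)=\int_0^1 f(\{i\mid x_i>\theta\})\,d\theta. \tag{1}$$

**Theorem 1** (Edmonds [7], Lovász [11]). *If $f$ is submodular, then $P_f$ is the epigraph of $\hat f$ over $[0,1]^S$. Moreover, $\hat f(x)=\max_\pi z^\pi(x)$, and every order that sorts $x$ nonincreasingly attains the maximum.*

A *linear model* for $f$ is a system of linear equations and inequalities whose projection to $(x,y)$ is $P_f$. Its *size* is the number of variables and constraints. A *model with error $\varepsilon$* projects instead to the epigraph over $[0,1]^S$ of a function within $\varepsilon$ of $\hat f$. By (1), a linear model for a submodular function within $\varepsilon$ of $f$ is such a model.

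From now on, $w_1,\dots,w_n$ are positive integers with sum $W$, and $L=\lceil\log_2(W+1)\rceil$. We consider $f(A)=g(w(A))$, where $g\colon\{0,\dots,W\}\to\mathbb R$ is concave. This means that $\kappa_u=2g(u)-g(u-1)-g(u+1)\ge0$ for $0<u<W$. We then have
$$g(t)=g(0)+\big(g(W)-g(W-1)\big)t+\sum_{u=1}^{W-1}\kappa_u\min(t,u). \tag{2}$$

We call $g$ a *$b$-bit function* if its values are integers in $[0,2^b)$. It has *$K$ pieces* if its domain splits into $K$ intervals on each of which it is affine.

A *branching program* is an acyclic digraph with one source and two sinks, labeled 0 and 1. Each other node tests an input bit and has one outgoing arc for each outcome. Its size is the number of nodes. The configuration graph of a logarithmic-space computation gives a polynomial-size branching program for each output bit.

## 3 A Lifting Approach

### 3.1 Levels and Chords

Fix an integer $N\ge4n$ and write $w_i=\sum_{l<L}d_{il}N^l$ in base $N$. For each $l$, give element $i$ exactly $d_{il}$ *copies* of weight $N^l$. These copies have *level* $l$. Let $E$ be the set of all copies, let $n_l\le nN$ be the number of copies of level $l$, and let $E_l$ be the set of copies of level at least $l$. Thus $E_l=\emptyset$ for $l\ge L$, and
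$$W_l:=w(E\setminus E_l)\le nN^l. \tag{3}$$

Number the copies within each level. A set $A\subseteq E$ is *initial* if, in each level $l$, it consists of the first $m_l$ copies for some $m_l$. It is determined by its *counts* $M_l=|A\cap E_l|$, where $M_l=0$ for $l\ge L$. The only conditions on these integers are $0\le M_l-M_{l+1}\le n_l$.

For an initial set $A$, consider the intervals
$$I_l(A)=\big[\,w(A\cap E_l),\ w(A\cap E_l)+W_l\,\big].$$
They satisfy $\{w(A)\}=I_0(A)\subseteq I_1(A)\subseteq\dots\subseteq I_L(A)=[0,W]$. Let $G_l(A)$ be the value at $w(A)$ of the chord of $g$ over $I_l(A)$. Then $G_0(A)=g(w(A))$, while $G_L(A)$ is affine in $w(A)$.

For $l<L$, let $\alpha_l(A)$ and $\beta_l(A)$ be the heights of $g$ above its chord over $I_{l+1}(A)$, measured at the left and right end of $I_l(A)$. They are nonnegative and depend only on $A\cap E_l$. Put $r_l(A)=w(A\setminus E_l)/W_l$, with $r_l=0$ if $W_l=0$. Then
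$$D_l:=G_l-G_{l+1}=(1-r_l)\alpha_l+r_l\beta_l. \tag{4}$$

### 3.2 Local Distributions

For each $J\subseteq\{0,\dots,L-1\}$ with $|J|\le13$, we introduce a probability distribution $\mu_J$ on the vectors $(M_j)_{j\in J}$ that arise from initial sets. For $J\subseteq J'$, we require $\mu_J$ to be the marginal of $\mu_{J'}$. This is a linear system of size $(nNL)^{O(1)}$. In index sets we always ignore indices $j\ge L$.

Let $|J|\le9$. A function $\varphi$ on initial sets is a *$J$-chain* if it is a sum of terms, each of which depends only on $(M_j)_{j\in J}$ and on four consecutive counts. Let $\tilde{\mathbb E}\varphi$ be the sum of the expectations of these terms under the local distributions.

**Lemma 1.** *For each $J$ with $|J|\le9$, there is a probability distribution on initial sets under which every $J$-chain $\varphi$ has expectation $\tilde{\mathbb E}\varphi$.*

*Proof.* Let $J_i=J\cup\{i,\dots,i+3\}$. Draw the counts indexed by $J_0$ from $\mu_{J_0}$. For $i=1,2,\dots$, draw the new count of $J_i$, if there is one, from $\mu_{J_i}$ conditioned on the other counts of $J_i$. Those other counts belong to $J_{i-1}$. By consistency and induction, the marginal on each $J_i$ is $\mu_{J_i}$. Any two consecutive counts lie in a common $J_i$, so the result describes an initial set. □

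Hence $\tilde{\mathbb E}$ preserves every linear equation or inequality between $J$-chains that holds on all initial sets. Enlarging $J$ does not change $\tilde{\mathbb E}\varphi$. Each function below comes with a specified set $J$, which we only ever enlarge.

### 3.3 The Model

The numbers $\alpha_l$ and $\beta_l$ depend on too many counts to be read off the local distributions. We compute them by separate linear systems.

Fix $l<L$. A *profile* of mass $\tau\ge0$ is a nonnegative vector $p=(p_{iv})$, indexed by $l\le i<L$ and $0\le v\le|E|$, with $\sum_vp_{iv}=\tau$ for each $i$. An initial set $B$ has the profile $p^B_{iv}=\mathbf 1[M_i(B)=v]$ of mass one. Let
$$\operatorname{dist}(p,B)=\sum_{i=l}^{L-1}\big(\tau-p_{i,M_i(B)}\big).$$

Let $\varphi\ge0$ be a function of $A\cap E_l$. An *evaluator* for $\varphi$ with *sensitivity* $\Lambda$ is a homogeneous linear system in a profile $p$, its mass $\tau$, an output $\eta$ and further variables. We require two properties for every initial set $B$:

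- **(E1)** Some solution has $p=p^B$ and $\eta=\varphi(B)$.
- **(E2)** Every solution satisfies $\eta\ge0$ and $\eta\ge\varphi(B)\big(\tau-\Lambda\operatorname{dist}(p,B)\big)$.

Suppose that all $\alpha_l$ and $\beta_l$ have evaluators with sensitivity $\Lambda$. Our model consists of the following constraints.

- **(M1)** We have $x\in[0,1]^S$, and the $\mu_J$ are consistent local distributions.
- **(M2)** Assign the value $x_i$ to each copy of $i$. For each level $l$ and each $k\le n_l$, the $k$ largest values in this level sum to at most $\tilde{\mathbb E}\min(m_l,k)$. Equality holds for $k=n_l$.
- **(M3)** For each $l<L$ and each possible value $\omega$ of $(M_l,\dots,M_{l+3})$, let $\mathbf 1_\omega$ be the indicator of this value. We apply the evaluators of $\alpha_l$ and $\beta_l$ to the profiles
$$\tilde{\mathbb E}\big[\mathbf 1_\omega(1-r_l)\mathbf 1[M_i=v]\big]\qquad\text{and}\qquad\tilde{\mathbb E}\big[\mathbf 1_\omega\, r_l\,\mathbf 1[M_i=v]\big],$$
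respectively. Their outputs are $\eta_{l\omega}$ and $\eta'_{l\omega}$.
- **(M4)** We have $y\ge\tilde{\mathbb E}G_L+\sum_{l,\omega}(\eta_{l\omega}+\eta'_{l\omega})$.

The functions in (M3) are $\{l,\dots,l+3,i\}$-chains. The conditions (M2) have polynomial-size linear descriptions, because the sum of the $k$ largest of the numbers $x_e$ equals $\min_\theta\big(k\theta+\sum_e\max(x_e-\theta,0)\big)$.

**Lemma 2.** *Every point of $P_f$ extends to a solution of (M1)–(M4).*

*Proof.* By convexity, it suffices to consider binary $x$ and $y\ge f(x)$. Let $A$ be the initial set having as many copies in each level as $x$ selects, and concentrate all $\mu_J$ on $A$. Then (M2) holds. By (E1), homogeneity and (4), the outputs for level $l$ can be chosen with sum $D_l(A)$. The right-hand side of (M4) becomes $G_0(A)=f(x)$. □

### 3.4 Validity

Our next aim is to show $y\ge\hat f(x)$ for an arbitrary solution, which we now fix. For $e\in E$, put $\xi_e=\tilde{\mathbb E}\mathbf 1[e\in A]$. These values are nonincreasing within each level. Choose an order $\pi$ of $E$ that sorts $\xi$ nonincreasingly and respects the numbering within the levels. Let $z=z^\pi$ be the associated affine function for $g(w(\cdot))$ on $E$, and put
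$$H_l=G_l-z.$$

For an initial set $A$, obtain $A^{[k]}$ by replacing $A\cap E_k$ with the first $M_k(A)$ elements of $E_k$ in the order $\pi$. This is again an initial set. Call $A$ *$k$-aligned* if $A^{[k]}=A$. The following facts are immediate:

- A $k$-aligned set is $(k+1)$-aligned, and every initial set is $L$-aligned.
- For $k\le k'$ we have $(A^{[k']})^{[k]}=A^{[k]}$.
- For $l\le k$, the set $A^{[k]}\cap E_l$ is determined by $M_l,\dots,M_k$.

Once $M_l,\dots,M_k$ are fixed, $H_l(A^{[k]})$ and $D_l(A^{[k]})$ are sums of a constant and of functions of single numbers $m_i$ with $i<l$. For $l\le k\le l+3$ they are therefore $\{l,\dots,k\}$-chains. This remains true after multiplication by any function of $A^{[k]}\cap E_l$.

Define
$$Q_l(A)=\mathbf 1\big[A^{[l+3]}\text{ is }(l+2)\text{-aligned}\big]\;D_l(A^{[l+3]})$$
and
$$\Phi(g)=\tilde{\mathbb E}H_L+\sum_{l<L}\tilde{\mathbb E}Q_l-\Lambda\sum_{l\le i<L}\tilde{\mathbb E}\Big[Q_l\,\mathbf 1\big[M_i(A)\ne M_i(A^{[l+3]})\big]\Big], \tag{5}$$
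where the last sum runs over both $l$ and $i$.

**Lemma 3.** *We have $y-\hat f(x)\ge\Phi(g)$.*

*Proof.* In level $l$, the first $k$ entries of $\xi$ sum to $\tilde{\mathbb E}\min(m_l,k)$. By (M2), $\xi$ majorizes the copied vector $x$ in each level. The copied vector is thus a convex combination of vectors obtained by permuting $\xi$ within levels. The Lovász extension on $E$ is convex and invariant under these permutations. By (1), its value at the copied vector is $\hat f(x)$. Theorem 1 now gives $\hat f(x)\le z(\xi)=\tilde{\mathbb E}z$.

Next, each $\omega$ in (M3) determines the part of $B=A^{[l+3]}$ that lies in $E_l$. If $B$ is not $(l+2)$-aligned, we use $\eta_{l\omega}+\eta'_{l\omega}\ge0$. Otherwise we apply (E2) to this $B$. Since $r_l(A)=r_l(B)$, equation (4) yields
$$\eta_{l\omega}+\eta'_{l\omega}\ge\tilde{\mathbb E}\big[\mathbf 1_\omega D_l(B)\big]-\Lambda\sum_{i=l}^{L-1}\tilde{\mathbb E}\big[\mathbf 1_\omega D_l(B)\mathbf 1[M_i(A)\ne M_i(B)]\big].$$
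Inserting these bounds into (M4) proves the claim. □

With $\pi$, $\Lambda$ and the local distributions fixed, $\Phi$ is linear in $g$ and vanishes on affine functions. By (2), it suffices to prove $\Phi(g)\ge0$ for $g(t)=\min(t,u)$. We assume that $g$ has this form in the next two lemmas.

Arrange the copies in the order $\pi$ as consecutive subintervals of $[0,W]$, with lengths equal to their weights. Let $a^+(A)$ be the length covered by $A$ to the right of $u$. Let $a^-(A)$ be the length not covered by $A$ to the left of $u$. Since $z(A)$ is the length covered to the left of $u$, we have
$$a^+(A)-a^-(A)=w(A)-u,\qquad \Delta(A):=g(w(A))-z(A)=\min\{a^+(A),a^-(A)\}. \tag{6}$$
The difference $\Delta(A)-H_l(A)$ is the error of a chord of $\min(t,u)$. It lies in $[0,W_l/4]$ and vanishes if $u\notin I_l(A)$.

For $1\le l\le L$, set $\chi_l(A)=1$ if $u\in I_l(A)$ and $A$ is $(l+1)$-aligned. Set $\chi_l(A)=0$ otherwise, and put $\chi_0=0$. Then $0=\chi_0\le\chi_1\le\dots\le\chi_L=1$.

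**Lemma 4.** *Let $A$ be an initial set.*

*(a) If $\chi_l(A)=0$, then $H_l(A)\ge\Delta(A)/2\ge0$.*

*(b) If $\chi_l(A)=1$, then $H_l(A)\le W_{l+1}$ and $a^\pm(A)\le2W_{l+1}$.*

*(c) If $A$ is not $(l+2)$-aligned and $\chi_l(A^{[l+2]})=1$, then $\Delta(A)\ge N^{l+2}/2$.*

*Proof.* (a) If $l=0$ or $u\notin I_l(A)$, then $H_l(A)=\Delta(A)$. Otherwise $A$ is not $(l+1)$-aligned, so some $e\in E_{l+1}\setminus A$ precedes some $e'\in E_{l+1}\cap A$. Either $e$ lies entirely to the left of $u$, or $e'$ lies entirely to its right. Hence $\max\{a^+,a^-\}\ge N^{l+1}$. As $u\in I_l(A)$, equation (6) gives $|a^+-a^-|\le W_l$. By (3) we obtain $\Delta(A)\ge N^{l+1}-W_l\ge W_l$, while the chord error is at most $W_l/4$.

(b) Since $A$ is $(l+1)$-aligned, either all of $A\cap E_{l+1}$ lies to the left of $u$, or all of $E_{l+1}\setminus A$ lies to its right. Thus $H_l(A)\le\min\{a^+,a^-\}\le W_{l+1}$. The second claim follows from $|a^+-a^-|\le W_l$.

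(c) Let $B=A^{[l+2]}$. The sets $A\cap E_{l+2}$ and $B\cap E_{l+2}$ are distinct and have the same cardinality. So there are copies $e\in B\setminus A$ and $e'\in A\setminus B$, both of weight at least $N^{l+2}$. By (b) applied to $B$, a length of at most $2W_{l+1}$ of $e$ lies to the right of $u$. Likewise, at most $2W_{l+1}$ of $e'$ lies to the left of $u$. Therefore $a^\pm(A)\ge N^{l+2}-2nN^{l+1}\ge N^{l+2}/2$. □

Parts (b) and (c) show why the model works. Replacing $A$ by $A^{[l+2]}$ can cause an error of order $nN^{l+1}$, but only when a slack of order $N^{l+2}$ is available. It remains to charge the errors to this slack using only inequalities between chains.

**Lemma 5.** *If $N\ge4nL^2(\Lambda L+1)$, then $\Phi(g)\ge0$.*

*Proof.* For $1\le l\le L$ and $j\ge l+2$, let
$$\psi_{lj}(A)=\chi_l(A^{[l+2]})\,\mathbf 1\big[A^{[j+1]}\ne A^{[j]}\big].$$
This indicator depends only on the counts with indices $l,l+1,l+2,j,j+1$. It vanishes for $j\ge L$. For $0\le i<L$, define the $\{i,\dots,i+3\}$-chains
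$$\rho_i(A)=(\chi_{i+1}-\chi_i)(A^{[i+3]}),\qquad R_i(A)=\rho_i(A)\,H_i(A^{[i+3]}).$$
We have $\rho_i\in\{0,1\}$, and $R_i\ge0$ by Lemma 4(a). Put $R=\sum_i\tilde{\mathbb E}R_i\ge0$.

*The main terms.* The function $D_l$ vanishes unless $u\in I_{l+1}$, so $Q_l=(\chi_{l+1}D_l)(A^{[l+3]})$. Using $D_l=H_l-H_{l+1}$, we get an identity of $\{l,\dots,l+3\}$-chains:
$$Q_l=R_l+(\chi_lH_l)(A^{[l+3]})-(\chi_{l+1}H_{l+1})(A^{[l+3]}). \tag{7}$$
For $1\le l\le L$ we also have the following inequality of $\{l,\dots,l+3\}$-chains:
$$(\chi_lH_l)(A^{[l+3]})-(\chi_lH_l)(A^{[l+2]})\ge-W_{l+1}\psi_{l,l+2}(A). \tag{8}$$
Indeed, the left side is zero if the two sets coincide. If they differ, then $A^{[l+3]}$ is not $(l+2)$-aligned, so the first term vanishes. Lemma 4(b) bounds the second term.

Apply $\tilde{\mathbb E}$ to (7) and (8) and sum over $l$. Since $\chi_0=0$ and $\chi_L=1$, we obtain
$$\tilde{\mathbb E}H_L+\sum_{l<L}\tilde{\mathbb E}Q_l\ge R-\sum_{l=1}^LW_{l+1}\,\tilde{\mathbb E}\psi_{l,l+2}.$$

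*The evaluation errors.* If $A\ne A^{[l+3]}$, then $A^{[j+1]}\ne A^{[j]}$ for some $j\ge l+3$. Moreover, $0\le D_l\le W_{l+1}$. This gives an inequality of $\{l,\dots,l+3,i\}$-chains:
$$Q_l\,\mathbf 1\big[M_i(A)\ne M_i(A^{[l+3]})\big]\le W_{l+1}\sum_{j\ge l+3}\psi_{l+1,j}.$$
Inserting the last two bounds into (5), and using $W_{l+1}\le W_{l+2}$, we find
$$\Phi(g)\ge R-(\Lambda L+1)\sum_{l,j}W_{l+1}\,\tilde{\mathbb E}\psi_{lj}. \tag{9}$$

*The slack.* Fix $l\ge1$ and $j$ with $l+2\le j<L$. We claim that
$$\psi_{lj}\le\sum_{i\ge j-1}\rho_i\psi_{lj},\qquad\text{and}\qquad \tfrac14N^{l+2}\rho_i\psi_{lj}\le R_i\quad\text{for all }i\ge j-1. \tag{10}$$
Both statements are clear if $\psi_{lj}(A)=0$, so assume $\psi_{lj}(A)=1$.

Let $k\ge j$ be the largest index with $A^{[k+1]}\ne A^{[k]}$. Then $A$ is $(k+1)$-aligned but not $k$-aligned, so $\chi_{k-1}(A)=0$. Hence some $i\ge k-1$ satisfies $\chi_i(A)=0$ and $\chi_{i+1}(A)=1$. For this $i$ we have $A^{[i+3]}=A$, and thus $\rho_i(A)=1$. This proves the first statement.

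For the second, let $i\ge j-1$ satisfy $\rho_i(A)=1$, and put $C=A^{[i+3]}$. Then $C^{[j+1]}=A^{[j+1]}\ne A^{[j]}=C^{[j]}$, so $C$ is not $(l+2)$-aligned. Also $\chi_l(C^{[l+2]})=\chi_l(A^{[l+2]})=1$. Since $\chi_i(C)=0$, parts (a) and (c) of Lemma 4 give
$$R_i(A)=H_i(C)\ge\Delta(C)/2\ge N^{l+2}/4.$$

The first inequality in (10) is between $J$-chains for $J=\{l,l+1,l+2,j,j+1\}$. The second is between $(J\cup\{i,\dots,i+3\})$-chains, and this set has at most nine elements. Lemma 1 therefore yields $\tilde{\mathbb E}\psi_{lj}\le4R/N^{l+2}$.

At most $L^2$ pairs $(l,j)$ contribute to (9). Using (3), we conclude that
$$\Phi(g)\ge R\Big(1-\frac{4nL^2(\Lambda L+1)}{N}\Big)\ge0.\qquad\square$$

**Theorem 2.** *Let $g$ be concave and $N\ge4nL^2(\Lambda L+1)$. Suppose that all $\alpha_l$ and $\beta_l$ have evaluators with sensitivity $\Lambda$ and size at most $s$. Then (M1)–(M4) is a linear model for $f$ of size $s\,(nNL)^{O(1)}$.*

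*Proof.* The projection contains $P_f$ by Lemma 2. It is contained in $P_f$ by Lemma 3, Lemma 5 and (2). The model uses $(nNL)^{O(1)}$ evaluators, and the rest of it has size $(nNL)^{O(1)}$. □

## 4 Evaluating the Concave Function

To apply Theorem 2, we need evaluators whose sensitivity does not depend on $N$. We build them bit by bit within one homogeneous system.

Let $\varphi$ be a 0/1-valued function of $A\cap E_l$. A variable $\eta$ is a *signal* for $\varphi$ with sensitivity $\Lambda$ if every solution satisfies
$$0\le\eta\le\tau,\qquad|\eta-\varphi(B)\tau|\le\Lambda\operatorname{dist}(p,B)\quad\text{for all initial }B.$$
We maintain that, for each $B$, some solution with $p=p^B$ gives every signal its true value. Each binary digit of $M_i$ has a signal with sensitivity one, namely the sum of $p_{iv}$ over all $v$ in which this digit is set.

**Lemma 6.** *Let $\eta_1,\dots,\eta_h$ be signals for $\varphi_1,\dots,\varphi_h$ with sensitivity $\Lambda$, and let $T\colon\{0,1\}^h\to\{0,1\}$. A signal for $T(\varphi_1,\dots,\varphi_h)$ can be added*

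*(a) with sensitivity $\sigma\Lambda$ and additional size $O(\sigma)$, if $T$ has a branching program of size $\sigma$;*

*(b) with sensitivity $h\Lambda$ and additional size $O(2^{h/2})$, for every $T$.*

*Proof.* (a) Send a flow of value $\tau$ from the source to the sinks. At a node testing bit $j$, give the 1-arc capacity $\eta_j$ and the 0-arc capacity $\tau-\eta_j$. Let $\eta$ be the flow into sink 1. For $p=p^B$, the unit flow along the computation path of $B$ is feasible. In an arbitrary solution, at most $\Lambda\operatorname{dist}(p,B)$ units leave this path at each node. Its sink therefore receives at least $\tau-\sigma\Lambda\operatorname{dist}(p,B)$ units.

(b) Split the input into two halves $c$ and $c'$. For each value of $c$, introduce a variable $q_c\ge0$ with
$$q_c\ge\tau-\sum_{j:\,c_j=0}\eta_j-\sum_{j:\,c_j=1}(\tau-\eta_j).$$
Define $q'_{c'}$ in the same way for the second half. Require $0\le\eta\le\tau$ and, for each $c$,
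$$\eta\ge q_c-\tau+\sum_{c':\,T(c,c')=1}q'_{c'},\qquad \tau-\eta\ge q_c-\tau+\sum_{c':\,T(c,c')=0}q'_{c'}.$$
For $p=p^B$, the indicator vectors of the true halves and the true value of $T$ are feasible. In an arbitrary solution, the halves $c,c'$ belonging to $B$ satisfy $q_c+q'_{c'}-\tau\ge\tau-h\Lambda\operatorname{dist}(p,B)$. This gives the claimed sensitivity. □

We also use a simple fact about arithmetic. Consider an integer polynomial of degree at most two in $h$ bits. Each digit of its value modulo $2^k$ has a branching program of size $(hk+1)^{O(1)}$. To see this, reduce the coefficients modulo $2^k$ and add them column by column, storing only the running sum of the current column.

**Theorem 3.** *Let $g$ be a concave $b$-bit function. Suppose that each bit of $g(t)$ is computed from the bits of $t$ by a branching program of size at most $\sigma$. Then $f(x)=g(w^\top x)$ has a rational linear model of size polynomial in $n$, $\log W$, $b$ and $\sigma$. The model can be constructed in polynomial time from $w$ and the programs.*

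*Proof.* Fix $l$. If $W_{l+1}=0$, then $\alpha_l=\beta_l=0$ and there is nothing to evaluate. Otherwise write $I_l(A)=[t_1,t_2]$ and $I_{l+1}(A)=[t_3,t_4]$. We apply Lemma 6(a) in three rounds.

First, the numbers $t_1,\dots,t_4<2^L$ are affine functions of the at most $L^2$ digits of the counts, with integer coefficients. Their digits thus have programs of size polynomial in $L$, whatever the value of $N$. Second, the given programs produce the digits of $g(t_1),\dots,g(t_4)$. Third, we compute the digits of
$$W_{l+1}\alpha_l=W_{l+1}\,g(t_1)-(t_4-t_1)\,g(t_3)-(t_1-t_3)\,g(t_4).$$
This is an integer in $[0,2^{b+L})$ and a quadratic polynomial in the digits already available.

We obtain signals $\eta_k$ for these digits. Their sensitivity is bounded by a number $\Lambda$ that is polynomial in $L$, $b$ and $\sigma$ and independent of $N$. Put $\eta=\sum_k2^k\eta_k/W_{l+1}$. Then (E1) holds. For (E2), use $\eta_k\ge\tau-\Lambda\operatorname{dist}(p,B)$ for the digits that equal one at $B$, and $\eta_k\ge0$ for the others. The function $\beta_l$ is treated in the same way, with $t_2$ in place of $t_1$.

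Now apply Theorem 2 with $N=4nL^2(\Lambda L+1)$. The support of each $\mu_J$ can be listed directly from the bounds on differences of counts. All constraints are explicit and have coefficients of polynomial length. □

**Theorem 4.** *If $g$ is a concave $b$-bit function with $K$ pieces, then $f(x)=g(w^\top x)$ has a linear model of size $\sqrt K\cdot\operatorname{poly}(n,\log W,b)$.*

*Proof.* We change only the second round of the previous proof. Split each piece into at most $2L$ dyadic blocks. This gives $K'\le\min(2KL,W+1)$ blocks. Each block consists of all $L$-bit numbers with a certain prefix. Appending $10\cdots0$ turns the prefixes into distinct *keys* of length $L+1$.

Let $h=\lceil\log_2(2K')\rceil$. Under a random linear map from $\mathbb F_2^{L+1}$ to $\mathbb F_2^h$, a given key is isolated, that is, shares its image with no other key, with probability at least $1/2$. Hence there are $O(h)$ maps such that every key is isolated by one of them. For each map, prepare a table of $2^h$ entries. At the image of each isolated key, store the key together with the slope and intercept of $g$ on its block. These are integers of length $O(b+L)$. Mark all other entries as empty.

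To evaluate $g(t)$, proceed in four rounds:

1. Compute the images of all padded prefixes of $t$ under all maps.
2. Read the corresponding table entries.
3. Select an entry whose stored key is a padded prefix of $t$. Such an entry exists and belongs to the block of $t$.
4. Evaluate the stored affine function at $t$.

Round 2 uses Lemma 6(b) polynomially many times. The other rounds use branching programs of size polynomial in $L$ and $b$. Since $h=O(L)$, the sensitivity is polynomial in $L$ and $b$. The size is $\sqrt K$ times such a polynomial. The claim follows from Theorem 2. □

The saving in Theorem 4 concerns the numbers of variables and constraints. The number of nonzero coefficients is not reduced.

## 5 Applications

### 5.1 Risk-Averse Capital Budgeting

We first record a class of functions to which Theorem 3 applies.

**Corollary 1.** *Let $g$ be concave and piecewise polynomial, given by a list of intervals and dense lists of rational coefficients. Then $f(x)=g(w^\top x)$ has a linear model of size polynomial in the encoding lengths of $w$ and $g$.*

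*Proof.* After clearing denominators and adding a constant, $g$ is a $b$-bit function with $b$ polynomial. Comparisons, products and iterated sums of integers have polynomial-size circuits of logarithmic depth. By Beame, Cook and Hoover [5], so does the product of $k$ integers with $k$ bits. Hence the same holds for $g$. Such circuits unfold into formulas, and thus into branching programs, of polynomial size. □

**Corollary 2.** *Let $g(t)=t^\gamma$ with $0<\gamma<1$, or let $g(t)=\log(1+t)$. For every $\varepsilon\in(0,1)$, the function $f(x)=g(w^\top x)$ has a model with error $\varepsilon$ and size $\operatorname{poly}(n,\log W,\log(1/\varepsilon))$.*

*Proof.* Let $\delta=1/\lceil2W^2/\varepsilon\rceil$. On each interval $[2^k,2^{k+1}]$, the Taylor series of $g$ about the midpoint converges geometrically, with ratio at most $1/3$. Truncate these series, round their coefficients, and treat $t=0$ as a separate piece. This gives a rational piecewise polynomial $q$ of polynomial encoding length with $|q-g|\le\delta$ on $\{0,\dots,W\}$.

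The second differences of $q$ are at most $4\delta$. Hence $q(t)+2\delta t(W-t)$ is concave on $\{0,\dots,W\}$. It is within $\varepsilon$ of $g$, so Corollary 1 applies. □

In risk-averse capital budgeting one minimizes $-\mu^\top x+\sqrt{w^\top x}$ subject to a budget constraint. Here $w$ is proportional to the vector of variances. For rational data we may scale $\mu$ and $w$ to integers, leaving riskless investments out of the square root.

The difference of two distinct objective values is a nonzero algebraic integer $m+\sqrt s-\sqrt t$ of degree at most four. If its absolute value is below one, its conjugates have absolute value at most $1+4\sqrt W$. Its norm is a nonzero integer, so the difference is at least $(1+4\sqrt W)^{-3}$ in absolute value.

Choose $\varepsilon$ to be a third of this number. Corollary 2 then gives a mixed-integer linear model of polynomial size whose only integer variables are the $x_i$. Each of its optimal solutions is an optimal portfolio. Its LP bound is within $\varepsilon$ of the bound that [4] obtains from all facets of $P_f$.

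### 5.2 Range Assignment Problems

Our results extend to the composition rule of [4] when the inner function is a weighted coverage function. Let $F_1,\dots,F_n$ be nonempty subsets of some ground set, let $g$ be concave and nondecreasing, and put
$$f'(A)=g\Big(\sum_jw_j\,\mathbf 1[A\cap F_j\ne\emptyset]\Big).$$
By (1), the Lovász extension of $f'$ at $x$ equals $\hat f(\zeta)$, where $\zeta_j=\max_{e\in F_j}x_e$. Since $\hat f$ is nondecreasing, the constraints
$$0\le x\le1,\qquad\zeta_j\ge x_e\quad(e\in F_j),\qquad(\zeta,y)\in P_f$$
describe $P_{f'}$. Theorems 3 and 4 therefore carry over, at the cost of these additional constraints.

The total transmission power in range assignment is such a coverage function if the edge costs are nonnegative integers. Indeed, let $0=c_0<c_1<\cdots$ list zero and the costs occurring at a node. The power of this node is the sum of the differences $c_k-c_{k-1}$ over all $k$ for which an incident edge of cost at least $c_k$ is chosen. Nondecreasing concave tariffs on the total power are thus covered. Sums of such functions can be modeled term by term, by [4, Theorem 2].

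### 5.3 Arbitrary Concave Costs

**Corollary 3.** *For every concave $g\colon\{0,\dots,W\}\to[0,1]$ and every $\varepsilon\in(0,1)$, the function $f(x)=g(w^\top x)$ has a model with error $\varepsilon$ and size $\varepsilon^{-1/4}\operatorname{poly}(n,\log W,\log(1/\varepsilon))$.*

*Proof.* Interpolate $g$ linearly. Cover $[1,W-1]$ by $O(L)$ intervals, each at distance at least its own length from $0$ and $W$. On such an interval of length $\ell$, all slopes lie in $[-1/\ell,1/\ell]$. Cut it into $O(\varepsilon^{-1/2})$ parts of length at most $\sqrt\varepsilon\,\ell$, inside which the slope varies by at most $\sqrt\varepsilon/\ell$.

Take one supporting line for each part and for each of the two end intervals. Their minimum is within $\varepsilon$ of $g$. Round the coefficients to multiples of $1/\lceil W/\varepsilon\rceil$, which adds an error of at most $2\varepsilon$. After scaling and shifting, Theorem 4 applies with $K=O(L\varepsilon^{-1/2})$. Finally, replace $\varepsilon$ by $\varepsilon/3$. □

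## 6 A Lower Bound

Some assumption on $g$ is necessary for a model of polynomial size, and the exponents in Theorem 4 and Corollary 3 cannot be lowered.

**Theorem 5.** *Let $w_i=2^{i-1}$, so that $W=2^n-1$. There is a concave $2n$-bit function $g$ such that every model for $f$ with error at most $1/4$ has $\Omega(\sqrt{W/n})$ inequalities.*

*Proof.* For $U\subseteq\{1,\dots,W-1\}$, let $g(t)=\sum_{u\in U}\min(t,u)$. This gives $2^{W-1}$ distinct nondecreasing functions $f$ with values in $[0,W^2/2]$. Suppose that each has a model with error $1/4$ and $r$ inequalities. We may assume $r\le W$. We show that a short record determines $f$.

The inequalities $y\ge z^\pi(x)-1/4$ are valid for the model, and its projection contains the points $(A,f(A)+1/4)$. By Farkas' lemma, there are nonnegative vectors $c_\pi,d_A\in\mathbb R^{r+1}$ with
$$f(A)+\tfrac12-z^\pi(A)=c_\pi^\top d_A\qquad\text{for all }\pi\text{ and }A.$$
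The left side is at most $W^2$. After discarding unused coordinates and rescaling the others, we may assume that all entries of $c_\pi$ and $d_A$ are at most $W$.

Let $k=r+n+2$ and $\delta=1/(5k^2W)$. Among the vectors $(1,z^\pi,c_\pi)\in\mathbb R^k$, choose a basis of their span with maximum volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. For the orders in the basis, record the integer vector $z^\pi$ and the vector $\bar c_\pi$ obtained by rounding $c_\pi$ down to multiples of $\delta$. This takes $O(k^2n)$ bits.

Call an integer $y$ *admissible* for $A$ if some $d\in[0,W]^{r+1}$ satisfies
$$\big|y+\tfrac12-z^\pi(A)-\bar c_\pi^\top d\big|\le k\delta W$$
for all recorded orders. Clearly $f(A)$ is admissible.

Conversely, let $y$ be admissible. With $c_\pi$ in place of $\bar c_\pi$, the left side is at most $2k\delta W$ for the recorded orders. It is therefore at most $2k^2\delta W=2/5$ for every order. Choosing an order that begins with $A$ gives $y\ge f(A)-9/10$, and hence $y\ge f(A)$.

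Thus $f(A)$ is the least admissible integer, and the record determines $f$. It follows that $k^2n=\Omega(W)$. □

These functions have at most $W$ pieces, while $n$, $L$ and $b$ are $O(\log W)$. So the exponent $1/2$ in Theorem 4 is optimal. Dividing $g$ by $W^2$ and taking $\varepsilon=1/(4W^2)$ shows the same for the exponent $1/4$ in Corollary 3.

## 7 Conclusion

An integer-valued concave function of a weighted sum with integer weights has an exact linear model of polynomial size whenever it can be evaluated in logarithmic space, however many pieces it has. For arbitrary integer-valued concave functions, the worst-case size is the square root of the number of pieces, up to factors polynomial in $n$ and the bit lengths. Combined with a description of the convex hull of a feasible set, these models give the same bound as the cutting plane and decomposition approaches of [4]. It remains open whether the branching programs in Theorem 3 can be replaced by general circuits, and whether the degree of the polynomial can be made small enough for computation.
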